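\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\sint}{\bullet}
\newcommand{\Ly}[1]{\ensuremath{(\mathrm{L}_{#1})}}
\newcommand{\Ar}[1]{\ensuremath{(\mathrm{A}_{#1})}}
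\DeclareMathOperator{\argmax}{arg\,max}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{Power Utility Maximization in Exponential L\'evy Models\\ without Convexity, Closedness or No-Arbitrage Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the finite-horizon power utility problem, with or without consumption, for every exponential L\'evy model and every set of portfolio constraints containing the origin. Either the value is given by the explicit formula known for convex constraints, or it equals the supremum of the utility function. For negative exponents the second case can occur even when the Bellman equation has a positive classical solution with a unique maximizer. We prove that it occurs exactly when a deterministic Lyapunov inequality, written in terms of the L\'evy triplet, has no solution. This criterion is the same for all negative exponents, but it depends on whether there is intermediate consumption. Under a scaling condition on the small jumps it reduces to the boundedness from above of an explicit function. We deduce necessary and sufficient conditions for the existence of an optimal strategy.
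\end{abstract}

\section{Introduction}

An investor with power utility $U(x)=x^p/p$ who faces i.i.d.\ returns is expected to hold constant portfolio proportions and to consume a deterministic fraction of wealth. This rule goes back to Merton~\cite{Merton}. For general \emph{L\'evy} returns it was established by Nutz~\cite[Theorem~3.2]{NutzLevy}: the optimal portfolio maximizes a deterministic function $\fg$ over the constraint set, and the maximum determines the value and the consumption. That theorem has four hypotheses. The constraints are convex, a certain projection of them is closed, there is no unbounded increasing profit, and the value is finite. The same paper treats star-shaped and compact constraints under additional conditions.

We remove all four hypotheses and determine exactly when the conclusion holds. The constraint set is only required to contain the origin. Call the problem \emph{degenerate} if its value is $\sup U$. We show that the explicit formula holds in every nondegenerate problem, and that an optimal strategy exists if and only if the problem is nondegenerate and $\fg$ attains its supremum. In particular, if any strategy is optimal, then so is one with a constant portfolio.

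The main task is to recognize degeneracy from the triplet. For $p\in(0,1)$, a standard supermartingale argument shows that it means $\sup\fg=\infty$. For $p<0$, that is, for relative risk aversion above one, this is false: we give a Brownian model with two assets and closed constraints in which $\fg$ has a unique maximizer, yet the problem is degenerate. We prove that for $p<0$, nondegeneracy is \emph{equivalent} to the existence of a bounded monotone \emph{Lyapunov function} for the generators of the logarithmic wealth. The condition does not involve $p$, the horizon or the filtration. It is strictly weaker with intermediate consumption than without. It amounts to $\sup\fg<\infty$ if the constraints are star-shaped, if there is one risky asset, or if the unconstrained market is free of arbitrage. For jump-diffusions and for stable-like small jumps we reduce it to an explicit test, for every constraint set containing the origin.

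The proof rests on an alternative: either there is a Lyapunov function, or a doubling strategy reaches any level of wealth almost surely in arbitrarily short time. In the first case we obtain the uniform integrability needed for verification. Consumption adds a difficulty, because time spent at low wealth is then costly. We measure this cost by a negative power of the wealth and show that the power is irrelevant. This is done by switching a doubling strategy off during most of its losing phases.

Section~\ref{se:prelim} fixes the setting and Section~\ref{se:main} states the results. The alternative is established in Section~\ref{se:alternative} and the main theorem in Section~\ref{se:proof}. Section~\ref{se:explicit} derives the explicit criteria, Section~\ref{se:example} gives an example in which consumption decides the outcome, and Section~\ref{se:literature} discusses earlier work.

\section{Preliminaries}\label{se:prelim}

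We write $z^-=\max\{-z,0\}$, and $C^2_b$ is the set of $C^2$ functions on $\R$ that are bounded together with their first two derivatives. A set $A\subseteq\R^d$ is \emph{star-shaped} if it equals $[0,1]A:=\{\lambda y:\lambda\in[0,1],\,y\in A\}$. Stochastic integrals and exponentials are denoted by $\pi\sint R$ and $\cE$. We follow~\cite{JS} for stochastic calculus and~\cite{NutzLevy} for the model.

\subsection{The Optimization Problem}

Let $T\in(0,\infty)$ and let $(\cF_t)_{t\in[0,T]}$ satisfy the usual conditions, with $\cF_0$ trivial. The returns of $d$ risky assets form a L\'evy process $R$ relative to this filtration, which may be larger than the one generated by $R$. The interest rate is zero. Fix an initial capital $x_0>0$, an exponent $p\in(-\infty,0)\cup(0,1)$, and a set $\sC\subseteq\R^d$ with $0\in\sC$. We put $\delta=1$ if there is intermediate consumption and $\delta=0$ if not; in the latter case all terms multiplied by $\delta$ are absent.

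A portfolio $\pi$ is \emph{admissible} if it is predictable, $R$-integrable and $\sC$-valued, and $\cE(\pi\sint R)>0$. Its logarithmic return is $Z^\pi:=\log\cE(\pi\sint R)$. Let $\cA$ be the set of pairs $(\pi,\kappa)$ where $\pi$ is admissible and the propensity to consume $\kappa\geq0$ is optional with $\int_0^T\kappa_t\,dt<\infty$ a.s. The wealth and the expected utility of $(\pi,\kappa)\in\cA$ are
\[
 X_t=x_0\exp\Big(Z^\pi_t-\delta\int_0^t\kappa_s\,ds\Big),\qquad
 V(\pi,\kappa)=E\Big[\delta\int_0^TU(\kappa_tX_t)\,dt+U(X_T)\Big].
\]
Here $U(x)=x^p/p$ is extended to $[0,\infty]$ by continuity, so that $U(\infty)=\infty$ for $p>0$ and $U(\infty)=0$ for $p<0$. The value is $u(x_0):=\sup_\cA V$, and $(\pi,\kappa)$ is \emph{optimal} if $V(\pi,\kappa)=u(x_0)<\infty$. The problem is \emph{nondegenerate} if
\[
 u(x_0)<U(\infty).
\]
A degenerate problem has no optimal strategy; for $p<0$ this is because $V<0$ on $\cA$. If $u(x_0)<\infty$, the \emph{opportunity process} $L$ is defined by
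\[
 L_t\,U(X_t)=\esssup E\Big[\delta\int_t^TU(\tilde\kappa_s\tilde X_s)\,ds+U(\tilde X_T)\,\Big|\,\cF_t\Big],
\]
where the supremum runs over the strategies that agree with $(\pi,\kappa)$ on $[0,t]$.

\subsection{L\'evy Triplet and Constraints}

Let $(b,\Sigma,F)$ be the triplet of $R$ relative to $h(x)=x1_{\{|x|\leq1\}}$. Set
\[
 \sC^0=\{y:F[y^\top x<-1]=0\},\quad \sC^{0,*}=\{y:F[y^\top x\leq-1]=0\},\quad \sD=\sC\cap\sC^{0,*}.
\]
The first two sets are convex and Borel, and $\sC^0$ is closed. An $R$-integrable $\pi$ satisfies $\cE(\pi\sint R)>0$ if and only if $\pi\in\sC^{0,*}$ $P\otimes dt$-a.e.\ \cite[Lemma~2.5]{NutzBellman}. Setting $\pi=0$ on the exceptional set, we may take admissible portfolios to be $\sD$-valued. The null-investments and the immediate arbitrage opportunities are
\begin{align*}
 \sN&=\{y:\ y^\top b=0,\ \Sigma y=0,\ F[y^\top x\neq0]=0\},\\
 \sJ&=\Big\{y:\ \Sigma y=0,\ F[y^\top x<0]=0,\ y^\top b\geq\int y^\top h(x)\,F(dx)\Big\}\setminus\sN.
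\end{align*}
We denote by $\Pi$ the orthogonal projection onto $\sN^\bot$. For $y\in\sC^0$ let
\begin{equation}\label{eq:g}
 \fg(y)=y^\top b+\tfrac{p-1}{2}\,y^\top\Sigma y+\int\Big\{\frac{(1+y^\top x)^p-1}{p}-y^\top h(x)\Big\}F(dx).
\end{equation}
Then $p\fg$ takes values in $(-\infty,\infty]$ and $\fg(0)=0$. We set $\fg^*:=\sup_\sD\fg\in[0,\infty]$.

\subsection{Generator of the Logarithmic Wealth}

For $y\in\sC^{0,*}$ and a Borel function $f$ that is bounded below and $C^2$ near $z$, define
\begin{align*}
 \cG^yf(z)={}&f'(z)\,y^\top b+\tfrac12\big(f''(z)-f'(z)\big)\,y^\top\Sigma y\\
 &+\int\big\{f\big(z+\log(1+y^\top x)\big)-f(z)-f'(z)\,y^\top h(x)\big\}F(dx)\ \in(-\infty,\infty].
\end{align*}
Note that $\cG^0=0$, that $\cG^y$ commutes with translations, and that $\cG^yf=p\fg(y)f$ for $f(z)=e^{pz}$. The formula also gives the \emph{maximum principle}: if $f_1-f_2$ has a global minimum at $z$, then $\cG^yf_1(z)\geq\cG^yf_2(z)$.

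For constant $y$, the process $Z^y$ is L\'evy with generator $\cG^y$, and $\cG^yf$ is bounded and continuous for $f\in C_b^2$. By \cite[Theorem~25.17]{Sato},
\begin{equation}\label{eq:moment}
 E\big[e^{pZ^y_t}\big]=e^{p\fg(y)t}\in(0,\infty],\qquad t>0.
\end{equation}
For general portfolios we use the following form of It\^o's formula.

\begin{Lemma}\label{le:ito}
Let $0\leq f\in C^2(\R)$, $(\pi,\kappa)\in\cA$ and $z\in\R$. Put $Z=z+Z^\pi-\delta\int\kappa\,dt$ and $\gamma_t=\cG^{\pi_t}f(Z_{t-})-\delta\kappa_tf'(Z_{t-})$. Suppose that $\int_0^T\gamma_t^+\,dt<\infty$ a.s.\ or that $f(Z)$ is of class (D). Then $\int_0^T|\gamma_t|\,dt<\infty$ a.s.\ and $f(Z)-\int\gamma\,dt$ is a local martingale.
\end{Lemma}

\begin{proof}
Let $\chi(v)=v1_{\{|v|\leq1/2\}}$. Relative to $\chi$, the differential characteristics of $Y=\pi\sint R$ are $b^Y=\pi^\top b+\int\{\chi(\pi^\top x)-\pi^\top h(x)\}F(dx)$, $c^Y=\pi^\top\Sigma\pi$, and the image $F^Y$ on $\R\setminus\{0\}$ of $F$ under $x\mapsto\pi^\top x$. The process $|b^Y|+c^Y+\int(1\wedge v^2)F^Y(dv)$ is a.s.\ integrable over $[0,T]$; see \cite[III.6.30, IX.5.3]{JS}. Apply It\^o's formula to $f\circ\log$ and $e^Z$, and compensate all jump terms except the increasing process
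\[
 H_t=\sum_{s\leq t}f(Z_s)1_{\{|\Delta Y_s|>1/2\}}.
\]
The other terms can be compensated because $Z_-$ is locally bounded. We obtain $f(Z)=M+\int\gamma'\,dt+H$, where $M$ is a local martingale, $\gamma'$ is a.s.\ integrable over $[0,T]$, and
\[
 \gamma-\gamma'=\int_{\{|v|>1/2\}}f\big(Z_-+\log(1+v)\big)F^Y(dv)\geq0.
\]
By the compensation formula, $H$ is locally integrable if and only if $\int_0^T(\gamma-\gamma')\,dt<\infty$ a.s., and then $\int(\gamma-\gamma')\,dt$ is its compensator. Under the first hypothesis this integral is finite. Under the second, $H=f(Z)-M-\int\gamma'\,dt$ is locally integrable.
\end{proof}

\section{Main Result}\label{se:main}

For $\theta\geq0$ put $\rho_\theta(z):=e^{\theta z^-}$. The following condition involves only the triplet and the set $\sC$.
\begin{description}
\item[\Ly{\theta}] There are $K\in(0,\infty)$ and a nondecreasing, nonconstant $f\in C_b^2$ such that
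\[
 \cG^yf(z)\leq K\rho_\theta(z)\qquad\text{for all }y\in\sD,\ z\in\R.
\]
\end{description}
We call $f$ a \emph{Lyapunov function}. We can normalize it so that $f(-\infty)=0$ and $f(\infty)=1$, and its translates are again Lyapunov functions. Clearly \Ly0 implies \Ly{\theta}.

If $\fg^*<\infty$, we define $a:=\frac{p}{1-p}\fg^*$ and
\begin{equation}\label{eq:ell}
 \hkappa_t:=\Big(e^{a(T-t)}+\delta\int_0^{T-t}e^{as}\,ds\Big)^{-1},\qquad \ell_t:=\hkappa_t^{\,p-1}.
\end{equation}

\begin{Thm}\label{th:main}
Let $R$ be any L\'evy process and $\sC$ any set containing the origin.
\begin{enumerate}
\item For $p\in(0,1)$, the problem is nondegenerate if and only if $\fg^*<\infty$. For $p<0$, it is nondegenerate if and only if \Ly{\delta} holds, and in that case $\fg^*<\infty$.
\item If the problem is nondegenerate, then $L=\ell$ and $u(x_0)=\ell_0U(x_0)$. Moreover, $V(y_n,\hkappa)\to u(x_0)$ whenever $y_n\in\sD$ and $\fg(y_n)\to\fg^*$.
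\item An optimal strategy exists if and only if the problem is nondegenerate and $\argmax_\sD\fg\neq\emptyset$. In that case $(y,\hkappa)$ is optimal for each $y\in\argmax_\sD\fg$. Every optimal $(\pi,\kappa)$ satisfies $\pi\in\argmax_\sD\fg$ and, if $\delta=1$, $\kappa=\hkappa$, $P\otimes dt$-a.e.
\end{enumerate}
\end{Thm}

In many cases the Lyapunov condition can be eliminated. Define the horizon cone
\[
 \sD^\infty:=\big\{\lim\nolimits_n\lambda_n\Pi y_n:\ y_n\in\sD,\ 0\leq\lambda_n\to0\big\}.
\]
Let $\sH:=\R^d$ if $p<0$, and $\sH:=\{y:\int_{\{|x|>1\}}|y^\top x|^pF(dx)<\infty\}$ if $p>0$.

\begin{Cor}\label{co:cases}
The problem is nondegenerate if and only if $\fg^*<\infty$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\sC$ is star-shaped;
\item $d=1$;
\item $\sJ\cap\sD^\infty=\emptyset$.
\end{enumerate}
In case (c), $\fg^*<\infty$ is equivalent to $\sD\subseteq\sH$. If (c) holds and $\sD\subseteq\sH$, each of the following ensures that an optimal strategy exists:
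\begin{enumerate}[label=(\arabic*)]
\item $\Pi\sD$ is closed;
\item $\Pi(\sC\cap\sC^0)$ is closed and $p<0$;
\item $\Pi(\sC\cap\sC^0)$ is closed, and each $y\in(\sC\cap\sC^0)\setminus\sC^{0,*}$ satisfies $\lambda y\in\sC$ for all $\lambda<1$ close to $1$.
\end{enumerate}
\end{Cor}

\begin{Remark}\label{rk:comparison}
(a) Case (c) covers every $\sC$ if $\sJ=\emptyset$, that is, if the unconstrained market is free of arbitrage (see~\cite{Kardaras}). It also covers every bounded $\sC$.

(b) If $\sC$ is star-shaped and $\Pi(\sC\cap\sC^0)$ is closed, then $\sD^\infty$ lies in the recession cone $\bigcap_{\lambda>0}\lambda\Pi(\sC\cap\sC^0)$. Thus (c) and (3) contain \cite[Theorem~3.2]{NutzLevy}. Here we read the no-unbounded-increasing-profit condition of that paper for the projected set, which is how it enters the proof there. This makes no difference if $\sC=\sC+\sN$. In general the projection is needed: for $R_t=(t,0)$ and $\sC=\{y:y^2\geq(y^1)^2\}$, the recession cone of $\sC$ misses $\sJ$, but $\fg^*=\infty$.
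\end{Remark}

The next result places no further restriction on $\sC$ and uses a scaling condition on the jumps instead.
\begin{description}
\item[(S)] There are measures $F_1,F_2\geq0$ with $F=F_1+F_2$ and $F_2$ finite, and constants $\alpha,K>0$, such that
\[
 F_1[y^\top x>r]\leq Kr^{-\alpha}\big(1+Q(y)\big)\qquad\text{for all }y\in\sD,\ r\geq1,
\]
where $Q(y):=y^\top\Sigma y+\int1\wedge(y^\top x)^2\,F_1(dx)$.
\end{description}
This holds with $F_1=0$ if $F$ is finite. It also holds if, on the unit ball, $F$ lies between two positive multiples of an $\alpha$-stable L\'evy measure. Indeed, the restriction $F_1$ to that ball then satisfies $F_1[y^\top x>r]\leq Kr^{-\alpha}F_1[y^\top x>1]$ by scaling.

For $q\in(0,1)$, let $\fg^1_q$ be the function~\eqref{eq:g} with exponent $q$ and triplet $(b-\int h\,dF_2,\Sigma,F_1)$. This is the triplet of $R$ after the jumps governed by $F_2$ have been deleted.

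\begin{Thm}\label{th:test}
Assume (S) and $p<0$. With or without consumption, the problem is nondegenerate if and only if
\begin{equation}\label{eq:test}
 \sup\nolimits_\sD\fg^1_q<\infty\qquad\text{for some }q\in(0,1).
\end{equation}
\end{Thm}

Thus the test for a negative exponent involves a positive one. The following example shows the difference, in the smallest dimension allowed by Corollary~\ref{co:cases}(b).

\begin{Example}\label{ex:parabola}
Let $p<0$ and $R_t=(t,W_t)$ for a Brownian motion $W$. For $k>0$ let $\sC=\{(ks^2,s):s\in\R\}$. Then
\[
 \fg(ks^2,s)=\big(k-\tfrac{1-p}2\big)s^2,\qquad \fg^1_q(ks^2,s)=\big(k-\tfrac{1-q}2\big)s^2.
\]
By Theorem~\ref{th:test}, the problem is nondegenerate exactly for $k<1/2$. Since $(1,0)\in\sJ\cap\sD^\infty$, condition (c) above is not necessary for nondegeneracy.

Now let $1/2\leq k<(1-p)/2$. The set $\sC$ is closed and contains no ray, $\sN=\{0\}$, and the value is finite. So all hypotheses of \cite[Theorem~3.2]{NutzLevy} except convexity hold. Moreover, $\fg$ tends to $-\infty$ along $\sC$ and has the unique maximizer $0$. Nevertheless $u(x_0)=0>\ell_0U(x_0)$, and there is no optimal strategy.
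\end{Example}

Section~\ref{se:example} shows that (S) cannot be dropped from Theorem~\ref{th:test}, and that \Ly1 is strictly weaker than \Ly0.

\section{Lyapunov Functions and Doubling Strategies}\label{se:alternative}

The utility function plays no role in this section. For $\theta\geq0$ we consider the following strong form of arbitrage.
\begin{description}
\item[\Ar{\theta}] For all $\eps\in(0,T)$ and $M>0$ there are an admissible $\pi$ and a stopping time $\tau\leq\eps$ such that
\[
 Z^\pi_\tau\geq M\ \text{ a.s.}\qquad\text{and}\qquad E\int_0^\tau\rho_\theta(Z^\pi_t)\,dt\leq\eps.
\]
\end{description}

\begin{Thm}\label{th:alternative}
For each $\theta\geq0$, exactly one of \Ly{\theta} and \Ar{\theta} holds. The conditions \Ly{\theta} with $\theta>0$ are all equivalent.
\end{Thm}

The proof consists of two lemmas.

\begin{Lemma}\label{le:doubling}
If \Ly{\theta} fails, then \Ar{\theta} holds.
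\end{Lemma}

\begin{proof}
Write $\rho=\rho_\theta$; this function is continuous, nonincreasing and at least $1$. Extend $R$ to $[0,\infty)$ on an enlarged probability space. The final strategy will depend only on $R$ and stop before $T$, so it belongs to the original model.

\emph{Step 1: Value iteration.} A \emph{move} $m=(y,s)\in\sD\times(0,\infty)$ consists in holding the portfolio $y$ for the time $\sigma_m:=s\wedge\inf\{t:Z^y_t<-1\}$. Its outcome is $\xi_m:=Z^y_{\sigma_m}$. Fix $K>0$ and define
\[
 v_0=1_{(0,\infty)},\qquad v_{n+1}(z)=v_n(z)\vee\sup_{m=(y,s)}\big\{E[v_n(z+\xi_m)]-Ks\rho(z)\big\}.
\]
By induction and Fatou's lemma, each $v_n$ is $[0,1]$-valued, nondecreasing and lower semicontinuous, hence left-continuous. The increasing limit $v$ equals $1$ on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:super}
 E[v(z+\xi_m)]-v(z)\leq Ks\rho(z)\qquad\text{for all }z\text{ and }m=(y,s).
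\end{equation}
Let $\phi$ be a smooth probability density supported in $[0,1]$ and put $f(z)=\int v(z+r)\phi(r)\,dr$. Then $f\in C_b^2$ is nondecreasing, and it satisfies~\eqref{eq:super} because $\rho$ is nonincreasing. Dynkin's formula gives
\[
 \frac1s\,E\int_0^{\sigma_m}\cG^yf(z+Z^y_t)\,dt\leq K\rho(z).
\]
Letting $s\downarrow0$, we get $\cG^yf\leq K\rho$ for all $y\in\sD$. Since \Ly{\theta} fails, $f$ is constant. Hence $f\equiv1$, and $v(z+1)\geq f(z)$ shows $v\equiv1$.

\emph{Step 2: Plans.} A \emph{plan} makes a bounded number of consecutive moves. Each move, and the decision to stop, is a countably-valued measurable function of the previous outcomes. For a plan with duration $\tau$ and logarithmic return $Z$, put
\[
 w(z)=P[z+Z_\tau>0]-Ke^{-\theta}E\int_0^\tau\rho(z+Z_t)\,dt.
\]
For a fixed plan, $w$ is nondecreasing. We claim that for all $n$, $z$ and $\eta>0$, some plan has $w(z)\geq v_n(z)-\eta$.

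For $n=0$, stop at once. In the induction step we may assume $v_{n+1}(z)>v_n(z)$. Choose a move $m$ attaining the supremum up to $\eta/3$. Let $\zeta$ be $z+\xi_m$ rounded down to a grid $r\mathbb Z$. By left-continuity, $E[v_n(\zeta)]\geq E[v_n(z+\xi_m)]-\eta/3$ for small $r>0$. Make the move $m$, and then follow the plan that the induction hypothesis provides for $(n,\zeta,\eta/3)$. Only countably many plans are involved. Before $\sigma_m$ we have $\rho(z+Z_t)\leq e^\theta\rho(z)$. The strong Markov property and $\zeta\leq z+\xi_m$ therefore give
\[
 w(z)\geq E[v_n(\zeta)]-\eta/3-Ks\rho(z)\geq v_{n+1}(z)-\eta.
\]
This proves the claim.

Given $z\in\R$ and $\eps'>0$, take $K=e^\theta/\eps'$. As $v(z)=1$, some plan has $w(z)\geq3/4$. For this plan $P[z+Z_\tau>0]\geq3/4$ and $E\int_0^\tau\rho(z+Z_t)\,dt\leq\eps'/4$, whence $P[\tau>\eps']\leq1/4$. After replacing $\tau$ by $\tau\wedge\eps'$ we have
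\begin{equation}\label{eq:round}
 \tau\leq\eps',\qquad P[z+Z_\tau>0]\geq\tfrac12,\qquad E\int_0^\tau\rho(z+Z_t)\,dt\leq\eps'.
\end{equation}

\emph{Step 3: Repetition.} Given $\eps$ and $M$, we play rounds $j=1,2,\dots$, and stop as soon as a round ends with total logarithmic return at least $M$. If that return is $\zeta$ at the start of round $j$, we use the strategy from~\eqref{eq:round} with $z=\lfloor\zeta-M\rfloor$ and $\eps'=2^{-j}\eps$. Conditionally on the past, each round is the last with probability at least $1/2$. So there are a.s.\ finitely many rounds, and they end at a time $\tau\leq\eps$.

Set $\pi=0$ at time $0$, after $\tau$, and on the null set where the rounds do not end. Then $\pi$ is adapted, left-continuous and $\sD$-valued, with finitely many steps on each path. It is therefore locally bounded and admissible, and $Z^\pi_\tau\geq M$ a.s. Since $z\leq\zeta$, round $j$ contributes at most $2^{-j}\eps$ to $E\int_0^\tau\rho(Z^\pi_t)\,dt$.
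\end{proof}

\begin{Lemma}\label{le:thinning}
Suppose that \Ly{\theta} holds, and that either $\theta'>0$ or $\theta'=\theta=0$. Then \Ar{\theta'} fails.
\end{Lemma}

\begin{proof}
Choose $\eta\in(0,1/2]$ with $4\eta\theta\leq\theta'$, and an integer $N\geq2$ with $(1+\eta)^{1-N}\leq\eta$. Suppose \Ar{\theta'} holds. Let $(\pi,\tau)$ correspond to $(\eps,M)$ and write $Z=Z^\pi$.

We divide time into phases according to the losses incurred. Let $\sigma_0=0$ and, on $\{\sigma_k<\infty\}$,
\[
 d_k=1-Z_{\sigma_k},\qquad\sigma_{k+1}=\inf\{t\in[\sigma_k,T]:\ 1-Z_t\geq(1+\eta)d_k\},
\]
with $\inf\emptyset=\infty$. Then $d_0=1$, and $d_{k+1}\geq(1+\eta)d_k$ on $\{\sigma_{k+1}<\infty\}$. As $Z$ is c\`adl\`ag, each path has finitely many phases $[\sigma_k,\sigma_{k+1})$. Hence there is a residue class $I$ modulo $N$ such that
\[
 B:=\{\tau\in[\sigma_k,\sigma_{k+1})\text{ for some }k\in I\}\quad\text{satisfies}\quad P[B]\geq1/N.
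\]
Since $0\in\sC$, the portfolio $\tilde\pi=\pi\sum_{k\in I}1_{(\sigma_k,\sigma_{k+1}]}$ is admissible. Let $\tilde Z=Z^{\tilde\pi}$. For $k\in I$ and $t\in[\sigma_k,\sigma_{k+1})$,
\[
 \tilde Z_t=Z_t+d_k-1-S_k,\qquad\text{where }S_k:=\sum_{j\in I,\,j<k}(d_{j+1}-d_j).
\]
We have $S_k\leq d_k-1$, so $\tilde Z_t\geq Z_t$. In particular $\tilde Z_\tau\geq M$ on $B$.

Also $S_k\leq\eta d_k$: the sum is empty if $k<N$, and otherwise $S_k\leq d_{k-N+1}\leq(1+\eta)^{1-N}d_k$. Together with $1-Z_t<(1+\eta)d_k$, this gives $\tilde Z_t\geq-2\eta d_k$. If $\tilde Z_t<0$, then moreover $d_k/2\leq d_k-S_k<1-Z_t$. Consequently $\tilde Z_t^-\leq4\eta(1+Z_t^-)$, and so for every $z\in\R$,
\[
 \rho_\theta(z+\tilde Z_t)\leq\rho_\theta(z)\,e^{\theta'}\rho_{\theta'}(Z_t)\qquad\text{during the phases }k\in I.
\]
Let $f$ be a normalized Lyapunov function for \Ly{\theta}. During the other phases $\cG^{\tilde\pi}f=0$. Lemma~\ref{le:ito}, localization and bounded convergence yield
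\[
 \tfrac1Nf(z+M)\leq E[f(z+\tilde Z_\tau)]\leq f(z)+K\rho_\theta(z)e^{\theta'}\eps.
\]
Let $\eps\to0$, then $M\to\infty$, and then $z\to-\infty$. We get $1/N\leq0$, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alternative}]
The first assertion follows from the two lemmas with $\theta'=\theta$. If $\theta,\theta'>0$ and \Ly{\theta} holds, then \Ar{\theta'} fails by Lemma~\ref{le:thinning}, so \Ly{\theta'} holds by Lemma~\ref{le:doubling}.
\end{proof}

\begin{Remark}
By Theorems~\ref{th:main} and~\ref{th:alternative}, the terminal wealth problem with $p<0$ is degenerate if and only if every constant is dominated a.s.\ by an admissible terminal wealth. In particular, $L=\ell$ for all $p<0$ and $\delta\in\{0,1\}$ if the admissible terminal wealths are bounded in probability.
\end{Remark}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

\subsection{Characterization of Degeneracy for $p<0$}

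The next estimate is what a Lyapunov function contributes to the verification.

\begin{Lemma}\label{le:classD}
Let $p<0$ and assume \Ly{\delta}. There is $C<\infty$ such that for all $(\pi,\kappa)\in\cA$ and all stopping times $\tau\leq T$,
\[
 X_\tau^p\leq C\,E\Big[\delta\int_\tau^T(\kappa_tX_t)^p\,dt+X_T^p\,\Big|\,\cF_\tau\Big].
\]
In particular, $u(x_0)\leq U(x_0)/C<0$, and $X^p$ is of class (D) whenever $V(\pi,\kappa)>-\infty$.
\end{Lemma}

\begin{proof}
\emph{Step 1.} We find $K>0$ and a nondecreasing $f\in C_b^2$ with $f(-\infty)=0$, $f(\infty)=1$ and
\begin{equation}\label{eq:withCons}
 \cG^yf(z)-\delta kf'(z)\leq K\big(1+\delta(ke^z)^p\big)\qquad\text{for all }y\in\sD,\ k\geq0,\ z\in\R.
\end{equation}
For $\delta=0$ this is \Ly0. Let $\delta=1$. By Theorem~\ref{th:alternative} there is a normalized Lyapunov function $f_0$, with constant $K_0$, for $\theta=\min\{|p|/2,1/8\}$. Put
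\[
 f(z)=\tfrac14\int_0^\infty f_0(z+r)e^{-r/4}\,dr.
\]
By Fubini's theorem, $\cG^yf\leq K_0\rho_\theta$. Since $f'(z)=\frac14e^{z/4}\int_z^\infty f_0'(r)e^{-r/4}\,dr$, there are $c>0$ and $z_0\leq0$ such that $f'(z)\geq ce^{z/4}$ for $z\leq z_0$. We bound the left side of~\eqref{eq:withCons} in three cases.
\begin{itemize}
\item If $z>z_0$, it is at most $K_0\rho_\theta(z_0)$.
\item If $z\leq z_0$ and $k\leq e^{-z/2}$, it is at most $K_0e^{pz/2}\leq K_0(ke^z)^p$.
\item If $z\leq z_0$ and $k>e^{-z/2}$, it is at most $K_0e^{-z/8}-ce^{-z/4}\leq K_0^2/(4c)$.
\end{itemize}
This proves~\eqref{eq:withCons}.

\emph{Step 2.} Choose $z_1,z_2$ with $f(z_1)\leq1/4$ and $f(z_2)\geq3/4$. Then $f(z)\geq3/4-e^{p(z-z_2)}$ for all $z$. Let $\tau'=(\tau+\frac1{4K})\wedge T$, and apply Lemma~\ref{le:ito} to $(\pi,\kappa)1_{(\tau,\tau']}$ with starting point $z_1$. By~\eqref{eq:withCons} and localization,
\[
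 E\Big[f\Big(z_1+\log\frac{X_{\tau'}}{X_\tau}\Big)\Big|\cF_\tau\Big]\leq\frac12+\delta Ke^{pz_1}X_\tau^{-p}\,E\Big[\int_\tau^{\tau'}(\kappa_tX_t)^p\,dt\,\Big|\,\cF_\tau\Big].
\]
The left side is at least $3/4-e^{p(z_1-z_2)}X_\tau^{-p}E[X_{\tau'}^p|\cF_\tau]$. Therefore
\[
 X_\tau^p\leq C_1E\Big[\delta\int_\tau^{\tau'}(\kappa_tX_t)^p\,dt+X_{\tau'}^p\,\Big|\,\cF_\tau\Big],
\]
where $C_1\geq1$ depends only on $K,p,z_1,z_2$. Iterating $n=\lceil4KT\rceil$ times gives the estimate with $C=C_1^n$. The bound on $u(x_0)$ is the case $\tau=0$. If $V(\pi,\kappa)>-\infty$, then $X^p$ is dominated by a uniformly integrable martingale.
\end{proof}

\begin{Lemma}\label{le:degenerate}
The problem is degenerate if $\fg^*=\infty$, and also if $p<0$ and \Ly{\delta} fails.
\end{Lemma}

\begin{proof}
For $y\in\sD$, formula~\eqref{eq:moment} gives
\[
 V(y,1)=U(x_0)\Big(\delta\int_0^Te^{p(\fg(y)-\delta)t}\,dt+e^{p(\fg(y)-\delta)T}\Big).
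\]
This tends to $U(\infty)$ as $\fg(y)\to\infty$, which proves the first claim.

Let $p<0$ and suppose \Ly{\delta} fails. By Theorem~\ref{th:alternative}, \Ar{\theta} holds for $\theta=\delta|p|$. Take $(\pi,\tau)$ corresponding to $(\eps,M)$ and set $\pi=0$ after $\tau$. Since $e^{pz}\leq\rho_{|p|}(z)$,
\[
 |V(\pi,1)|\leq|U(x_0)|\,e^{|p|T}\big(\delta\eps+(\delta T+1)e^{pM}\big).
\]
Letting $\eps\to0$ and $M\to\infty$ shows $u(x_0)=0$.
\end{proof}

The two lemmas prove Theorem~\ref{th:main}(i) for $p<0$.

\subsection{Verification}

Assume that $\fg^*<\infty$ and, if $p<0$, that \Ly{\delta} holds. By Lemma~\ref{le:degenerate}, this covers every nondegenerate problem. Differentiating~\eqref{eq:ell} gives the Bellman equation
\begin{equation}\label{eq:ode}
 \ell'=-p\fg^*\ell-\delta(1-p)\hkappa^p,\qquad\ell_T=1,
\end{equation}
and we note that $\ell=U'(\hkappa)$.

\emph{Upper bound.} Let $(\pi,\kappa)\in\cA$ with $V(\pi,\kappa)>-\infty$. Then $\delta\int_0^T(\kappa_tX_t)^p\,dt<\infty$ a.s.; for $p>0$ this follows from $\kappa^p\leq1+\kappa$. We apply Lemma~\ref{le:ito} with $f(z)=e^{pz}$ and $Z=\log X$, so that $\gamma=pX_-^p(\fg(\pi)-\delta\kappa)$. For $p>0$ its first hypothesis holds, since $\gamma\leq p\fg^*X_-^p$. For $p<0$ its second hypothesis holds by Lemma~\ref{le:classD}. Integration by parts and~\eqref{eq:ode} show that
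\[
 N_t:=\ell_tU(X_t)+\delta\int_0^tU(\kappa_sX_s)\,ds+\int_0^tX_s^p\Lambda_s\,ds
\]
is a local martingale, where
\[
 \Lambda:=\ell\,\big(\fg^*-\fg(\pi)\big)+\delta\big(U(\hkappa)+U'(\hkappa)(\kappa-\hkappa)-U(\kappa)\big).
\]
Both summands of $\Lambda$ are nonnegative. If $p>0$, then $N\geq0$ is a supermartingale. If $p<0$, the first two terms of $N$ are of class (D) and the third is increasing, so localization and monotone convergence give $E[N_T]=N_0$. In both cases,
\begin{equation}\label{eq:gap}
 V(\pi,\kappa)+E\int_0^TX_t^p\Lambda_t\,dt\leq\ell_0U(x_0).
\end{equation}
Thus $u(x_0)\leq\ell_0U(x_0)$. Together with Lemma~\ref{le:degenerate}, this proves (i) for $p>0$.

\emph{Lower bound.} For $r\in\R$ put $e_t(r)=\exp(prt-p\delta\int_0^t\hkappa_s\,ds)$ and
\[
 \Phi(r)=e_T(r)+\delta\int_0^T\hkappa_t^p\,e_t(r)\,dt.
\]
By~\eqref{eq:moment}, $V(y,\hkappa)=\Phi(\fg(y))U(x_0)$ for all $y\in\sD$ with $\fg(y)$ finite. By~\eqref{eq:ode}, $\frac{d}{dt}\big(\ell_te_t(\fg^*)\big)=-\delta\hkappa_t^pe_t(\fg^*)$, so $\Phi(\fg^*)=\ell_0$. As $\Phi$ is continuous, $V(y_n,\hkappa)\to\ell_0U(x_0)$ whenever $\fg(y_n)\to\fg^*$. Hence $u(x_0)=\ell_0U(x_0)$.

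\emph{Opportunity process.} Fix $t<T$ and $B\in\cF_t$ with $P[B]>0$. Under $P[\,\cdot\,|B]$, the process $R_{t+\cdot}-R_t$ is L\'evy with the same triplet. The proof of the upper bound did not use that the initial $\sigma$-field is trivial. Applied with horizon $T-t$ and unit capital, it gives for every $(\pi,\kappa)\in\cA$
\[
 E\Big[X_t^{-p}\Big(\delta\int_t^TU(\kappa_sX_s)\,ds+U(X_T)\Big)\Big|B\Big]\leq\ell_t/p.
\]
Since $B$ is arbitrary, the conditional expected utility after time $t$ is at most $\ell_tU(X_t)$. This bound is approached by using $(y_n,\hkappa)$ after $t$. So $L=\ell$, and (ii) is proved.

\emph{Optimal strategies.} By (ii), $(y,\hkappa)$ is optimal for every $y\in\argmax_\sD\fg$. Conversely, if $(\pi,\kappa)$ is optimal, then the problem is nondegenerate and~\eqref{eq:gap} forces $\Lambda=0$ a.e. Hence $\fg(\pi)=\fg^*$ a.e., and in particular the supremum is attained in $\sD$. If $\delta=1$, strict concavity of $U$ also gives $\kappa=\hkappa$ a.e. This proves (iii).\qed

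\section{Explicit Criteria}\label{se:explicit}

\subsection{Proof of Corollary~\ref{co:cases}}

The first lemma shifts the wealth by a constant, a device due to Davis and Norman~\cite{DavisNorman}.

\begin{Lemma}\label{le:star}
If $p<0$ and $\fg$ is bounded above on $[0,1]\sD$, then \Ly0 holds.
\end{Lemma}

\begin{proof}
The function $f(z)=1-(1+e^z)^p$ is increasing and belongs to $C^2_b$. With $\lambda=e^z/(1+e^z)$, substitution gives
\[
 \cG^yf(z)=|p|(1+e^z)^p\,\fg(\lambda y)\leq|p|\sup\nolimits_{[0,1]\sD}\fg.\qedhere
\]
\end{proof}

We record some properties of $\fg$. The set $\sH$ is a linear subspace containing $\sN$, because $|\cdot|^p$ is subadditive for $p\in(0,1)$. For $y\in\sC^0$ we have $\fg(y)<\infty$ if and only if $y\in\sH$. Both $\sC^0$ and $\fg$ are invariant under translation by $\sN$. On the closed convex set $\sC^0\cap\sH$, the function $\fg$ is concave and upper semicontinuous. To see the latter, split the integral in~\eqref{eq:g} along a convergent sequence. Near $x=0$, Taylor's formula gives a bound of order $|x|^2$. Away from $0$, use Fatou's lemma if $p<0$. If $p>0$, use dominated convergence with a multiple of $1+\sum_i|e_i^\top x|^p$, where $(e_i)$ is a basis of $\sH$.

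The next argument adapts the scaling method of \cite{Kardaras,NutzLevy}.

\begin{Lemma}\label{le:bounded}
Let $\sJ\cap\sD^\infty=\emptyset$ and $\sD\subseteq\sH$. Then $\{y\in\Pi([0,1]\sD):\fg(y)\geq0\}$ is bounded, and $\fg$ is bounded above on $[0,1]\sD$.
\end{Lemma}

\begin{proof}
Suppose that $y_n$ lie in this set, $|y_n|\to\infty$ and $y_n/|y_n|\to\xi$. Then $\xi\in\sD^\infty$ is a unit vector in $\sN^\bot$. For $r>0$, concavity gives $\fg(ry_n/|y_n|)\geq0$ for large $n$. Hence $r\xi\in\sC^0\cap\sH$ and $\fg(r\xi)\geq0$ for all $r>0$. It follows that $F[\xi^\top x<0]=0$ and
\[
 0\leq\xi^\top b-r\,\tfrac{1-p}2\,\xi^\top\Sigma\xi+\int\Big\{\frac{(1+r\xi^\top x)^p-1}{pr}-\xi^\top h(x)\Big\}F(dx).
\]
The integrand is integrable for $r=1$ and decreases to $-\xi^\top h(x)$ as $r\to\infty$. By monotone convergence, $\Sigma\xi=0$ and $\xi^\top b\geq\int\xi^\top h\,dF$. So $\xi\in\sJ$, a contradiction. The second claim follows by upper semicontinuity on the compact closure of the set.
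\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:cases}]
If $\fg^*<\infty$, then $\sD\subseteq\sH$. In case (c), Lemma~\ref{le:bounded} gives the converse.

For the first assertion, Theorem~\ref{th:main} and Lemma~\ref{le:star} leave us to show that, if $p<0$ and $\fg^*<\infty$, then $\fg$ is bounded above on $[0,1]\sD$. In case (a) this set is $\sD$, and case (c) is Lemma~\ref{le:bounded}. In case (b), consider $\sD_+=\sD\cap[0,\infty)$. If $1\notin\sJ$, Lemma~\ref{le:bounded} applies to $\sD_+$. If $1\in\sJ$, then
\[
 \fg(y)=y\Big(b-\int h\,dF\Big)+\int\frac{(1+yx)^p-1}{p}\,F(dx)
\]
is nondecreasing on $[0,\infty)$, so $\fg\leq\fg^*$ on $[0,1]\sD_+$. The negative half-line is symmetric.

For existence, we show that $\fg$ attains its supremum on $\sD$. Take $y_n\in\sD$ with $0\leq\fg(y_n)\to\fg^*$. By Lemma~\ref{le:bounded}, a subsequence of $(\Pi y_n)$ converges to some $y^*\in\sC^0\cap\sH$, and $\fg(y^*)\geq\fg^*$. Under (1) we are done. Under (2) or (3), $y^*=\Pi y$ with $y\in\sC\cap\sC^0\cap\sH$, and it remains to show that the finite number $m:=F[y^\top x=-1]$ is zero. For $p<0$ this follows from $\fg(y)>-\infty$. For $p>0$ we can write
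\[
 \fg(\lambda y)=\tfrac mp(1-\lambda)^p+\phi(\lambda),\qquad\lambda\in[0,1],
\]
with $\phi$ finite and concave. Thus $\phi(\lambda)\geq\phi(1)-(1-\lambda)|\phi(1)-\phi(0)|$. If $m>0$, then $\fg(\lambda y)>\fg(y)\geq\fg^*$ for $\lambda<1$ close to $1$. This is impossible, since $\lambda y\in\sD$ by~(3).
\end{proof}

\subsection{Proof of Theorem~\ref{th:test}}

By Theorem~\ref{th:main}, it suffices to show that~\eqref{eq:test} implies \Ly0 and that \Ly1 implies~\eqref{eq:test}. Let $\cG_1^y$ be the generator for the triplet $(b-\int h\,dF_2,\Sigma,F_1)$. For $f\in C_b^2$ with $0\leq f\leq1$ we have $|\cG^yf-\cG_1^yf|\leq F_2(\R^d)$. So we may use $\cG^y_1$ in the Lyapunov conditions. Put $\psi_y(q)=q\fg^1_q(y)$, so that $\cG_1^y$ maps $e^{qz}$ to $\psi_y(q)e^{qz}$.

Assume~\eqref{eq:test} and let $f(z)=1-\exp(-e^{qz})$, an increasing function in $C^2_b$. Fix $z$ and put $v=e^{qz}$. By concavity of $1-e^{-v}$, the function $z'\mapsto e^{-v}e^{qz'}-f(z')$ is minimal at $z$. The maximum principle gives $\cG_1^yf(z)\leq ve^{-v}\psi_y(q)\leq q\sup_\sD\fg_q^1$. This proves \Ly0.

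Conversely, assume \Ly1. Let $f$ be a normalized Lyapunov function, translated so that $f(0)\geq1/2$. For $y\in\sD$, let $F_y$ be the image of $F_1$ under $x\mapsto\log(1+y^\top x)$. By (S), $F_y(s,\infty)\leq2^\alpha Ke^{-\alpha s}(1+Q(y))$ for $s\geq1$. Hence there is $K_1$ such that, for all $0<q\leq\min\{\alpha,1\}/4$ and $y\in\sD$,
\begin{equation}\label{eq:tail}
 \int_{(1/q,\infty)}e^{2qr}F_y(dr)\leq\int_{(1/q,\infty)}e^{\alpha r/2}F_y(dr)\leq K_1e^{-\alpha/(2q)}\big(1+Q(y)\big).
\end{equation}
In particular, $\psi_y(q)$ and $\psi_y(2q)$ are finite. Since $|(1+v)^q-1|\geq\frac q2(|v|\wedge1)$ for $v>-1$,
\begin{equation}\label{eq:convex}
 \psi_y(2q)-2\psi_y(q)=q^2y^\top\Sigma y+\int\big((1+y^\top x)^q-1\big)^2F_1(dx)\geq\tfrac{q^2}4Q(y).
\end{equation}
Choose $z_1<0$ with $f(z_1)<1/20$. Then fix $q$ so small that also $f(z_1)<e^{2qz_1}/20$ and $K_1e^{-\alpha/(2q)}\leq q^2/4$. Define
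\[
 \phi(z)=\tfrac1{20}\exp\big(2q\min\{z,1/q\}\big)\leq\tfrac{e^2}{20}<\tfrac12.
\]
The function $f-\phi$ tends to $0$ at $-\infty$, is negative at $z_1$ and is positive on $[0,\infty)$. It therefore has a global minimum at some $z_*<0$, which does not depend on $y$. The maximum principle, \eqref{eq:tail} and~\eqref{eq:convex} give
\begin{align*}
 \cG_1^yf(z_*)\geq\cG_1^y\phi(z_*)&\geq\phi(z_*)\Big(\psi_y(2q)-\int_{(1/q,\infty)}e^{2qr}F_y(dr)\Big)\\
 &\geq\phi(z_*)\big(2\psi_y(q)-q^2/4\big).
\end{align*}
The left side is bounded above over $y\in\sD$, so~\eqref{eq:test} holds.\qed

\section{The Effect of Intermediate Consumption}\label{se:example}

Let $R_t=(-t,H_t)$, where $H$ is the driftless subordinator with L\'evy measure $x^{-1}1_{(0,1]}(x)\,dx$. For $\beta>1$ consider the closed curve
\[
 \sC=\sD=\{y(s):s\geq0\},\qquad y(s)=(s^\beta,e^s-1).
\]
We show that \emph{\Ly1 holds for all $\beta>1$, whereas \Ly0 holds exactly for $\beta>2$}. The substitution $r=\log(1+(e^s-1)x)$ gives
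\[
 \cG^{y(s)}f(z)=-s^\beta f'(z)+\int_0^s\frac{f(z+r)-f(z)}{1-e^{-r}}\,dr.
\]

Take first $f(z)=1/(1+e^{-z})$. Then $f'=f(1-f)$ and the integrand equals $(1-f(z))f(z+r)$. Hence
\[
 \cG^{y(s)}f(z)\leq\big(1-f(z)\big)\big(s-s^\beta f(z)\big)\leq f(z)^{-1/(\beta-1)}.
\]
So \Ly{\theta} holds with $\theta=1/(\beta-1)$, and \Ly1 follows from Theorem~\ref{th:alternative}.

Let $\beta\leq2$ and suppose that $f$ is a normalized Lyapunov function for \Ly0, translated so that $f(0)\geq3/4$. For $z<0$ with $f(z)\leq1/4$, take $s=2|z|$. The integrand is at least $1/2$ for $r\in[|z|,2|z|]$, so
\[
 f'(z)\geq\frac{|z|/2-K}{(2|z|)^\beta}.
\]
The right side is not integrable at $-\infty$, which contradicts the boundedness of $f$.

Let $\beta>2$ and choose $\nu\in(1,\beta-1)$. Put $\langle z\rangle=(1+z^2)^{1/2}$ and $f(z)=\int_{-\infty}^z\langle v\rangle^{-\nu}dv$. If $0\leq r\leq\langle z\rangle/2$, then $f(z+r)-f(z)\leq2^\nu rf'(z)$. If $r>\langle z\rangle/2$, then $f(z+r)-f(z)\leq f(\infty)(2r)^\nu f'(z)$. Using $(1-e^{-r})^{-1}\leq1+1/r$, we find a constant $C$ such that
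\[
 \cG^{y(s)}f(z)\leq f'(z)\big(C(1+s^{\nu+1})-s^\beta\big).
\]
This is bounded above, so \Ly0 holds.

For instance, let $p=-1$ and $1<\beta\leq2$. Then $\fg(y(s))=s-s^\beta$. With intermediate consumption, the constant portfolio $y(s)$ with $s=\beta^{-1/(\beta-1)}$ is optimal. Without it, the value is $0$ and no strategy is optimal.

Finally, whichever finite measure $F_2$ is removed from $F$, the function $\fg_q^1(y(s))$ grows exponentially in $s$ for every $q\in(0,1)$. So~\eqref{eq:test} fails for all $\beta$, and Theorem~\ref{th:test} is false without~(S).

\section{Related Literature}\label{se:literature}

The closest work is Nutz~\cite{NutzLevy}, from which we take the model, the function $\fg$ and the formulas~\eqref{eq:ell}. It was preceded by the verification theorem of Kallsen~\cite{Kallsen} and by the analysis of no-free-lunch conditions under convex constraints by Kardaras~\cite{Kardaras}. For $p<0$, the non-convex results in \cite[Section~7]{NutzLevy} compare the problem with the one for the closed convex hull of $\sC$, which must itself admit no unbounded increasing profit. This fails in the nondegenerate cases of Example~\ref{ex:parabola} and Section~\ref{se:example}.

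The principle that verification succeeds once $\ell/L$ is bounded is due to Nutz \cite[Corollary~5.4]{NutzBellman}. Lemma~\ref{le:classD} supplies such a bound under a condition that is also necessary. For closed constraints, and under an additional condition if $p>0$, the necessary conditions on optimal strategies are known in terms of the unknown process $L$ \cite[Theorem~3.2]{NutzBellman}. For $p\in(0,1)$ our verification is the classical supermartingale argument; the new part of Theorem~\ref{th:main} is mainly the case $p<0$.

Other extensions of the L\'evy theory go in different directions. Kallsen and Muhle-Karbe~\cite{KMK} treat conditionally independent increments, and Neufeld and Nutz~\cite{NeufeldNutz} treat uncertainty about the triplet under convex constraints. \v{C}ern\'y and Ruf~\cite{CernyRuf} study existence and integrability of maximizers of local utility for instantaneously arbitrage-free semimartingales, without exogenous constraints. Closed non-convex constraints have been handled by backward equations in Brownian markets with bounded market price of risk \cite{HIM,CheriditoHu}, and compact ones for exponential utility with jumps~\cite{Morlais}. Those models have random coefficients, so our results do not contain them. In the L\'evy case their hypotheses lead to case (c) of Corollary~\ref{co:cases}. The difficulty of verification for $p<0$ is discussed by Herdegen, Hobson and Jerome~\cite{HHJ}, who refine the perturbation of~\cite{DavisNorman} in the unconstrained Black--Scholes model.

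Theorem~\ref{th:test} has a precursor in continuous-time gambling. Heath, Orey, Pestien and Sudderth~\cite{HOPS} minimize the expected time for an It\^o process to reach a level when its drift and volatility $(\mu,\sigma)$ are chosen from a given set. They show that this time can be made arbitrarily small if $\sup(\mu+\eps\sigma^2)=\infty$ for all $\eps>0$, and not otherwise. For continuous $R$, this is the failure of~\eqref{eq:test}. Section~\ref{se:example} shows that such a test does not extend to general jumps. Lyapunov inequalities are familiar from Khasminskii's tests for non-explosion~\cite{Khasminskii}, the value iteration in Lemma~\ref{le:doubling} is in the manner of Dubins and Savage~\cite{DubinsSavage}, and its repetition on shrinking intervals follows the classical doubling strategy (see~\cite{HarrisonPliska}). To our knowledge, the equivalence of nondegeneracy with \Ly{\delta}, the independence of $\theta>0$ in Theorem~\ref{th:alternative}, and the distinction between the problems with and without consumption are new.

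\begin{thebibliography}{99}
\small

\bibitem{CernyRuf}
A.~\v{C}ern\'y and J.~Ruf.
On integrability of local utility maximizing strategies.
Preprint arXiv:2610.17915, 2026.

\bibitem{CheriditoHu}
P.~Cheridito and Y.~Hu.
Optimal consumption and investment in incomplete markets with general constraints.
\emph{Stoch. Dyn.}, 11:283--299, 2011.

\bibitem{DavisNorman}
M.~H.~A. Davis and A.~R. Norman.
Portfolio selection with transaction costs.
\emph{Math. Oper. Res.}, 15(4):676--713, 1990.

\bibitem{DubinsSavage}
L.~E. Dubins and L.~J. Savage.
\emph{How to Gamble If You Must}.
McGraw-Hill, New York, 1965.

\bibitem{HarrisonPliska}
J.~M. Harrison and S.~R. Pliska.
Martingales and stochastic integrals in the theory of continuous trading.
\emph{Stochastic Process. Appl.}, 11(3):215--260, 1981.

\bibitem{HOPS}
D.~Heath, S.~Orey, V.~Pestien, and W.~Sudderth.
Minimizing or maximizing the expected time to reach zero.
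\emph{SIAM J. Control Optim.}, 25(1):195--205, 1987.

\bibitem{HHJ}
M.~Herdegen, D.~Hobson, and J.~Jerome.
An elementary approach to the Merton problem.
\emph{Math. Finance}, 31(4):1218--1239, 2021.

\bibitem{HIM}
Y.~Hu, P.~Imkeller, and M.~M\"uller.
Utility maximization in incomplete markets.
\emph{Ann. Appl. Probab.}, 15(3):1691--1712, 2005.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}.
Springer, Berlin, 2nd edition, 2003.

\bibitem{Kallsen}
J.~Kallsen.
Optimal portfolios for exponential L\'evy processes.
\emph{Math. Methods Oper. Res.}, 51(3):357--374, 2000.

\bibitem{KMK}
J.~Kallsen and J.~Muhle-Karbe.
Utility maximization in models with conditionally independent increments.
\emph{Ann. Appl. Probab.}, 20(6):2162--2177, 2010.

\bibitem{Kardaras}
C.~Kardaras.
No-free-lunch equivalences for exponential L\'evy models under convex constraints on investment.
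\emph{Math. Finance}, 19(2):161--187, 2009.

\bibitem{Khasminskii}
R.~Khasminskii.
\emph{Stochastic Stability of Differential Equations}.
Springer, Heidelberg, 2nd edition, 2012.

\bibitem{Merton}
R.~C. Merton.
Lifetime portfolio selection under uncertainty: the continuous-time case.
\emph{Rev. Econom. Statist.}, 51:247--257, 1969.

\bibitem{Morlais}
M.-A. Morlais.
Utility maximization in a jump market model.
\emph{Stochastics}, 81(1):1--27, 2009.

\bibitem{NeufeldNutz}
A.~Neufeld and M.~Nutz.
Robust utility maximization with L\'evy processes.
\emph{Math. Finance}, 28(1):82--105, 2018.

\bibitem{NutzBellman}
M.~Nutz.
The Bellman equation for power utility maximization with semimartingales.
\emph{Ann. Appl. Probab.}, 22(1):363--406, 2012.

\bibitem{NutzLevy}
M.~Nutz.
Power utility maximization in constrained exponential L\'evy models.
\emph{Math. Finance}, 22(4):690--709, 2012. arXiv:0912.1885.

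\bibitem{Sato}
K.-I. Sato.
\emph{L\'evy Processes and Infinitely Divisible Distributions}.
Cambridge University Press, Cambridge, 1999.

\end{thebibliography}
\end{document}
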